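# Limits of Asynchronous Constrained Flocking with Vector Headings

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous constrained flocking, each agent projects the average of the headings it senses onto a private closed convex set and then turns monotonically toward the result. Scalar headings are known to reach a consensus if the sets intersect, the gaps between updates are bounded above and below, and the neighbor graphs are repeatedly jointly strongly connected. This paper asks how far that guarantee extends to headings in $\mathbb R^n$ whose coordinates each change monotonically. It can fail for three agents in the plane as soon as one of them turns its two coordinates with different profiles, however small the difference. It holds when all constraint sets are described by inequalities $\pm x_j/\omega_j\pm x_k/\omega_k\le b$ with a common positive vector $\omega$. For classes of closed convex sets that contain $\mathbb R^n$ and are closed under translation and point reflection, this condition on each finite subfamily is also necessary. For any subspace constraints that violate it, a flock with five additional unconstrained agents diverges exponentially under a suitable periodic sequence of neighbor graphs.

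## I. INTRODUCTION

Constrained consensus asks a group of agents to agree on a point of $C=\bigcap_i C_i$, where the closed convex set $C_i$ is known only to agent $i$. The projected averaging algorithm of [1] solves this problem in $\mathbb R^n$. Unbalanced graphs and delays were treated in [2], convergence rates in [3], and inexact projections in [4]. Asynchronous algorithms for linear equations and for common fixed points appear in [5], [6]. In these algorithms, what an agent receives from a neighbor is a completed iterate.

Flocking differs in that a heading changes continuously and can be sensed in the middle of a turn. Cao, Morse and Anderson [7] showed that unconstrained headings still reach a consensus if the turns are monotonic. Liu, Nedić and Başar [8, Theorem 2] added convex constraints. Their synchronous results hold in $\mathbb R^n$, but their flocking theorem concerns scalar headings.

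A vehicle moving in space has at least two heading coordinates, such as azimuth and elevation, and these may be driven by different actuators. Each coordinate can then change monotonically while the heading vector follows a slightly curved path. Without constraints this is harmless, because [7] applies to each coordinate. With constraints it is natural to expect the theorem of [8] to carry over as well.

This paper shows that it does not, and identifies the constraints for which it does. We first give a three-agent counterexample that works for every nonzero mismatch between two actuators. We then prove convergence under arbitrary monotone turning for polyhedra known as octagons [9], provided that they share one scaling of the axes. Finally, we prove two converses in which unconstrained agents may join the flock. One covers every finite list of subspaces. The other covers every class of closed convex sets that is closed under translation and point reflection. In all of the negative results the projections are exact, all clocks have period one, every heading stays in its constraint set at all times, and only one agent leaves the straight path.

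The closest earlier ideas come from asynchronous numerical methods. Chazan and Miranker [10] showed that the entrywise absolute value of a matrix governs a linear iteration when coordinates from different times can be combined freely. Convergence theory based on boxes and on maximum-norm nonexpansive maps is developed in [11], [12], and our positive result is in that tradition. The counterexample of [10] does not transfer directly, since in our setting only an arbitrarily small, fixed mismatch is available. Our main step is to show that three agents can amplify any such mismatch into free recombination of coordinates. The amplification adapts Cover's idea of telling coins apart with finite memory by waiting for long runs [13].

### A. Preliminaries

Let $[m]=\{1,\dots,m\}$. The $k$th coordinate of a vector $x$ is written $x_k$ or $[x]_k$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. For a matrix $M$, $|M|$ is its entrywise absolute value. The Euclidean projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and satisfies [1, Lemma 1]

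$$\|P_K[x]-z\|^2+\|P_K[x]-x\|^2\le\|x-z\|^2,\qquad z\in K. \tag{1}$$

For a vector $\omega\in\mathbb R^n$ with positive entries, let $\mathcal F_\omega$ be the set of the $2n$ functionals $x\mapsto\pm x_k/\omega_k$, and put $\|x\|_\omega=\max_{f\in\mathcal F_\omega}f(x)$.

**Definition 1:** An *$\omega$-octagon* is a nonempty set described by inequalities $f(x)+\tilde f(x)\le b$, where $f,\tilde f\in\mathcal F_\omega$ and $b\in\mathbb R$. An *$\omega$-flat* is a subspace described by equations $f(x)+\tilde f(x)=0$.

We allow $f=\tilde f$ and empty descriptions. Thus boxes and $\mathbb R^n$ are $\omega$-octagons for every $\omega$. Grouping the coordinates linked by the equations shows that the $\omega$-flats are exactly the subspaces spanned by vectors with disjoint supports whose nonzero entries are $\pm\omega_k$. There are at most $2^{4n^2}$ of them for each $\omega$.

### B. Organization

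Section II describes the model. Section III states the three-agent counterexample, and Section IV states the classification of constraints. All proofs are in Section V.

## II. ASYNCHRONOUS FLOCKING WITH VECTOR HEADINGS

Each agent $i\in[m]$ has a heading $\theta_i(t)\in\mathbb R^n$, a closed convex set $C_i$, and event times $t_{i1}<t_{i2}<\cdots$ with $t_{i1}\le0$. It rests at a point of $C_i$ until its first event. It is *unconstrained* if $C_i=\mathbb R^n$. At an event time $t$, it senses the headings of a set $\mathcal N_i(t)$ of agents, which always contains $i$, and computes

$$v_i(t)=\frac1{|\mathcal N_i(t)|}\sum_{j\in\mathcal N_i(t)}\theta_j(t),\qquad w_i(t)=P_{C_i}[v_i(t)]. \tag{2}$$

It then moves continuously to the way-point $w_i(t)$, which it reaches by its next event. The motion between two consecutive events is a *leg*. Every leg is assumed to be *monotone*, meaning that each coordinate of $\theta_i$ is a monotone function of time on it. A leg is *straight* if it stays on the segment between its endpoints. An agent that senses only itself remains at rest for that leg.

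**Assumption 1:** There are positive constants $T,\bar T,B$ for which the following hold.

(a) Consecutive event times of each agent differ by at least $T$ and at most $\bar T$.

(b) For every $t\ge0$, the arcs $(j,i)$ such that $i$ senses $j$ during $[t,t+B]$ form a strongly connected graph on $[m]$.

A composition of graphs with self-arcs is strongly connected exactly when their union is. Under (a), condition (b) is therefore equivalent to the repeated joint strong connectivity of the extended neighbor graphs in [8]. For $n=1$ this is the model of [8, Section IV].

We say that the flock *reaches a consensus* if all $\theta_i(t)$ converge to one point of $C=\bigcap_iC_i$. Straight legs behave as the results of [2], [6], [8] suggest. We record this for comparison and claim no novelty for it.

**Proposition 1:** Suppose that $C$ is nonempty, Assumption 1 holds, and all legs are straight. Then the flock reaches a consensus.

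To describe an agent with separate actuators, let $\mu_1,\dots,\mu_n$ be continuous nondecreasing functions on $[0,1]$ with $\mu_k(0)=0$ and $\mu_k(1)=1$. An agent whose clock has period one *uses the profile* $\mu$ if, after each of its event times $t$,

$$[\theta_i(t+s)]_k=[\theta_i(t)]_k+\mu_k(s)\,[w_i(t)-\theta_i(t)]_k,\qquad s\in[0,1].$$

The profile is *skew at $s\in(0,1)$* if $\mu_1(s),\dots,\mu_n(s)$ are distinct. We then write $\Lambda=\operatorname{diag}(\mu_1(s),\dots,\mu_n(s))$. For example, $\mu_k(s)=s^{1+k\varepsilon}$ is skew for every $\varepsilon>0$, and it tends uniformly to a straight profile as $\varepsilon\to0$.

## III. A THREE-AGENT COUNTEREXAMPLE

Let $n=2$, and let $\mu$ be any profile with $\mu_1\ne\mu_2$. Choose $s$ at which it is skew. Agents 1 and 2 have events at $0,1,2,\dots$ and move straight at constant speed on each leg. Agent 3 is unconstrained, has events at $-s,1-s,2-s,\dots$, and uses $\mu$. Apart from self-sensing, the neighbor relations are as follows for each integer $\nu\ge0$:

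- at time $2\nu-s$, agent 3 senses agent 2;
- at time $2\nu$, agents 1 and 2 sense agent 3;
- at time $2\nu+1-s$, agent 3 senses agent 1.

Assumption 1 holds with $T=\bar T=1$ and $B=2$.

**Theorem 1:** For every profile with $\mu_1\neq\mu_2$, this flock has the following properties.

(a) Let $C_1$ and $C_2$ be the closed unit discs centered at $(0,0)$ and $(\sqrt2,\sqrt2)$, which meet in one point. There is a trajectory on which agents 1 and 2 stay at two distinct points forever.

(b) There are two lines $C_1,C_2$ through the origin, depending on $\mu$, for which the state grows exponentially from every initial state outside a proper subspace of $C_1\times C_2\times\mathbb R^2$. There are also two half-planes, whose intersection has nonempty interior, for which some trajectory grows exponentially.

Part (a) can be placed in any two coordinates of $\mathbb R^n$. Together with Proposition 1, it shows that a profile preserves the consensus guarantee for all convex constraints if and only if $\mu_1=\cdots=\mu_n$.

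## IV. CONSTRAINTS THAT TOLERATE MONOTONE TURNING

We now restrict the sets and leave the monotone legs arbitrary.

**Theorem 2:** Suppose that $C$ is nonempty, Assumption 1 holds, and $C_1,\dots,C_m$ are $\omega$-octagons for a common $\omega$. Then the flock reaches a consensus for all monotone legs, including legs that leave the constraint sets between event times.

Every closed interval is an octagon, so the case $n=1$ is [8, Theorem 2].

To state the converses, fix a profile $\mu$ that is skew at $s$. The *test flock* of sets $C_1,\dots,C_p$ consists of $p$ agents constrained to these sets and five unconstrained agents. One unconstrained agent has events at $-s,1-s,\dots$ and uses $\mu$. All other agents have events at $0,1,\dots$ and move straight. Only the neighbor relations and the initial headings remain to be chosen.

**Theorem 3:** Let $V_1,\dots,V_p$ be subspaces of $\mathbb R^n$, and suppose that there is no $\omega$ for which all of them are $\omega$-flats. For every skew profile, there are periodic neighbor relations satisfying Assumption 1 under which the state of their test flock grows exponentially from every initial state outside a proper subspace.

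For instance, the two lines $x_2=\pm2x_1$ are covered by Theorem 2. The two lines $x_2=2x_1$ and $x_1=2x_2$ permit divergence, and so does the single plane $x_1+x_2+x_3=0$.

**Theorem 4:** Let $K_1,\dots,K_q$ be nonempty closed convex sets in $\mathbb R^n$, and suppose that there is no $\omega$ for which all of them are $\omega$-octagons. Then there are $p\le2n$ sets containing the origin, each a translate of some $K_j$ or $-K_j$, with the following property. For every skew profile, their test flock has a bounded trajectory that satisfies Assumption 1 and does not reach a consensus.

Theorems 2 and 4 combine into a classification.

**Corollary 1:** Let $\mathcal K$ be a class of nonempty closed convex sets that contains $\mathbb R^n$ and is closed under translations and under $K\mapsto-K$. The following are equivalent.

(i) Every flock with constraint sets in $\mathcal K$, nonempty $C$, and monotone legs reaches a consensus under Assumption 1.

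(ii) Every finite subfamily of $\mathcal K$ consists of $\omega$-octagons for some common $\omega$.

**Remark 1:** In Theorems 3 and 4 the sets do not depend on the profile, but the constant $B$ does. In Theorem 1, $B=2$ for every profile. The bounded examples also fit into the range $[0,2\pi)^n$: intersect all sets with a cube containing the trajectory and a point of $C$, then translate and rescale.

## V. ANALYSIS

We verify the counterexample first and then prove the two convergence results. The last two parts develop the amplification argument and apply it to the converses.

### A. The Three-Agent Flock

**Proof of Theorem 1:** We look for a trajectory that is multiplied by a number $\rho\ge1$ every two time units. Put $a=\theta_1(0)$, $b=\theta_2(0)$, $x=\theta_3(-s)$, and $y=\theta_3(0)$. On such a trajectory $\theta_3(1-s)=(x+b)/2$ and $\theta_1(1-s)=\tilde\rho a$, where $\tilde\rho=1+(1-s)(\rho-1)$. The requirement $\theta_3(2-s)=\rho x$ and the profile of agent 3 give

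$$x=\frac{b+2\tilde\rho a}{4\rho-1},\qquad y=x+\tfrac12\Lambda(b-x). \tag{3}$$

The remaining requirements are

$$P_{C_1}\!\left[\tfrac12(a+y)\right]=\rho a,\qquad P_{C_2}\!\left[\tfrac12(b+y)\right]=\rho b. \tag{4}$$

If $\rho=1$, or if both sets are cones, then (3) and (4) repeat in every period and define a trajectory. For $\rho=1$, writing $d=b-a$ and $G=(I+\Lambda)/3$, we obtain

$$y-a=Gd,\qquad y-b=-(I-G)d. \tag{5}$$

The diagonal entries of $G$ are distinct and lie in $[1/3,2/3]$. Hence $Gd$ and $(I-G)d$ are linearly independent whenever both coordinates of $d$ are nonzero.

(a) For $u=(\cos\psi,\sin\psi)$ with $\psi\in[0,\pi/2]$, let $n_1$ and $n_2$ be the unit vectors in the directions of $Gu$ and $(I-G)u$. All three vectors lie in the nonnegative quadrant. There is therefore a unique $r=r(\psi)\ge0$ with $\|n_1+n_2+ru\|=2$, and it depends continuously on $\psi$. For $0<\psi<\pi/2$ we have $n_1\ne n_2$, so $r>0$.

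As $\psi$ increases, $n_1+n_2+ru$ moves on a quarter circle from $(2,0)$ to $(0,2)$. It thus equals $(\sqrt2,\sqrt2)$ at some interior $\psi$. Take $a=n_1$ and $b=(\sqrt2,\sqrt2)-n_2$, so that $d=ru\neq0$. By (5), $y-a$ is an outward normal to $C_1$ at $a$, and $y-b$ is an outward normal to $C_2$ at $b$. Thus (4) holds with $\rho=1$.

(b) Fix $d=(1,1)$, put $b=a+d$, and define $y$ by (3). Consider the equations

$$\big(y-(2\rho-1)a\big)'a=0,\qquad\big(y-(2\rho-1)b\big)'b=0 \tag{6}$$

in the unknown $a$. At $\rho=1$ they reduce to the nonsingular linear system $(Gd)'a=0$, $((I-G)d)'(a+d)=0$. Its solution has $a\ne0$ and $b\ne0$, because $d'Gd$ and $d'(I-G)d$ are positive. The vectors $a,b$ are linearly independent, being orthogonal to independent vectors. By (5), $y$ lies on neither of the lines they span.

By the implicit function theorem, (6) has a solution for some $\rho>1$ such that $a,b$ are still independent and $y$ is still off both lines. Let $C_1=\mathbb Ra$ and $C_2=\mathbb Rb$. Then (6) is exactly (4). The map that advances $(\theta_1(0),\theta_2(0),\theta_3(-s))$ by one period is linear and has the eigenvalue $\rho>1$. Its iterates therefore grow exponentially outside a proper subspace.

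Finally, replace each line by the closed half-plane that it bounds and that does not contain $y$. Then (4) still holds. The boundary lines are not parallel, so the intersection has nonempty interior. ∎

### B. Convergence

For $t\ge0$, the *current leg* of agent $i$ is the one that begins at its last event time not exceeding $t$. Let $W(t)$ be the list of the $2m$ endpoints of the current legs. The two endpoints belonging to agent $i$ lie in $C_i$. The following lemma is a form of the usual propagation argument for consensus.

**Lemma 1:** Suppose that Assumption 1 holds. Let $g:\mathbb R^n\to\mathbb R$ be concave and let $c\in(0,1]$. Suppose that from time $t_0\ge0$ on:

(i) $g\ge0$ on $W(t)$;

(ii) on each leg, $g$ is at least the smaller of its values at the endpoints;

(iii) $g(w_i)\ge c\,g(v_i)$ at every event.

Then there are $D,\gamma>0$, depending only on $m,c,T,\bar T,B$, such that

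$$\min_{W(t+D)}g\ \ge\ \gamma\max_{W(t)}g,\qquad t\ge t_0+\bar T.$$

**Proof:** Put $\kappa=c/m$. Concavity and (i)–(iii) give $g(w_i(t))\ge\kappa\, g(\theta_j(t))$ for every $j\in\mathcal N_i(t)$, including $j=i$. Let $G_i(t)$ be the smaller value of $g$ at the endpoints of the current leg of agent $i$. At each of its events, $G_i$ retains at least a fraction $\kappa$ of its value. Moreover, if $i$ senses $j$ at time $t$, then $G_i\ge\kappa^2G_j(t)$ at the next event of $i$.

Put $\Delta=B+\bar T$, $N=\Delta/T+1$, and $\eta=\kappa^{2N+2}$. An agent has at most $N$ events in an interval of length $\Delta$. Let $y\in W(t)$ belong to agent $i$. Then $G_i\ge\kappa^2g(y)$ at its next event, so $G_i(t+\Delta)\ge\eta g(y)$.

Now suppose that $G_j(\tau)\ge\delta$ for all $j$ in a nonempty set $S$. These agents have $G_j\ge\kappa^N\delta$ throughout $[\tau,\tau+\Delta]$. If $S\ne[m]$, some $i\notin S$ senses one of them during $[\tau,\tau+B]$, and so $G_i(\tau+\Delta)\ge\eta\delta$. By induction, all agents have $G_i(t+m\Delta)\ge\eta^mg(y)$. Take $D=m\Delta$ and $\gamma=\eta^m$. ∎

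**Proof of Proposition 1:** Let $z\in C$ and $R(t)=\max_{y\in W(t)}\|y-z\|$. Straight legs, averages, and the projections all preserve Euclidean balls about $z$. Hence $R(t)$ decreases to a limit $R$.

Apply Lemma 1 with $g(x)=R(t_0)-\|x-z\|$ and $c=1$. It gives $\max_{W(t)}g\le(R(t_0)-R)/\gamma$ for $t\ge t_0+\bar T$. Since $t_0$ is arbitrary, $\|y-z\|\to R$ uniformly over $y\in W(t)$. At an event of agent $i$, (1) and the variance identity give

$$\|w_i-z\|^2+\|w_i-v_i\|^2+\frac1{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\|\theta_j-v_i\|^2\le R(t)^2 .$$

Thus the lengths of the legs and the sensed differences $\theta_j-\theta_i$ tend to zero. By Assumption 1, so does the diameter of $W(t)$. Along a subsequence, all points of $W(t)$ therefore converge to one point $z^*$, which lies in every $C_i$. With $z=z^*$, the nonincreasing function $R(t)$ tends to zero. ∎

Monotone legs need not preserve Euclidean balls, but they do preserve boxes. For octagons, the next lemma takes the place of (1).

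**Lemma 2:** Let $K$ be an $\omega$-octagon, let $z\in K$, and put $c=\min_k\omega_k^2/(2\|\omega\|^2)$. If $\|v-z\|_\omega\le\rho$, then for every $f\in\mathcal F_\omega$,

$$\rho-f(P_K[v]-z)\ \ge\ c\,\big(\rho-f(v-z)\big).$$

In particular, $\|P_K[v]-z\|_\omega\le\rho$.

**Proof:** The set $K$ is a polyhedron. At each point, $P_K$ agrees with the projection onto the affine hull of one of its finitely many faces. The direction spaces of these affine hulls are $\omega$-flats. Being continuous, $P_K$ is piecewise affine on the segment from $z$ to $v$. Summing its increments shows that $P_K[v]-z$ is a convex combination of vectors $Jy$, where $y=v-z$ and each $J$ is the orthogonal projector onto an $\omega$-flat. It suffices to prove $\rho-f(Jy)\ge c(\rho-f(y))$ for each such $J$.

Let $f$ involve coordinate $k$, and take the spanning vectors of the flat described after Definition 1. If $k$ lies in none of their supports, then $f(Jy)=0$, and $\rho\ge\frac12(\rho-f(y))$. If $k$ lies in the support $A$, then

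$$f(Jy)=\sum_{j\in A}\pi_jf_j(y),\qquad\pi_j=\frac{\omega_j^2}{\sum_{l\in A}\omega_l^2},$$

with $f_j\in\mathcal F_\omega$ and $f_k=f$. Every $f_j(y)$ is at most $\rho$, so $\rho-f(Jy)\ge\pi_k(\rho-f(y))$. ∎

**Proof of Theorem 2:** For $z\in C$, let $R(t;z)=\max_{y\in W(t)}\|y-z\|_\omega$. By Lemma 2 and the monotonicity of the legs, $R(t;z)$ decreases to a limit $R(z)$. It suffices to find $z\in C$ with $R(z)=0$.

Take $c$ from Lemma 2 and the corresponding $D,\gamma$ from Lemma 1. Choose times $\tau_\nu\to\infty$ such that $W(\tau_\nu+jD)$ converges to a list $W_j$ for each $j=0,\dots,n+1$. Every $W_j$ contains a point of each $C_i$, and

$$R(z)=\max_{y\in W_j}\|y-z\|_\omega,\qquad z\in C. \tag{7}$$

Thus $R(\cdot)$ is continuous and coercive, so it attains its minimum on $C$. Translate a minimizer to the origin, and suppose that $R=R(0)>0$.

For $f\in\mathcal F_\omega$, Lemma 1 applies to $g=R(t_0;0)-f$. Condition (ii) holds because $f$ involves only one coordinate, and (iii) follows from Lemma 2. Letting $\nu\to\infty$ and then $t_0\to\infty$ yields

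$$R-\max_{W_{j+1}}f\ \ge\ \gamma\Big(R-\min_{W_j}f\Big). \tag{8}$$

Let $E_j$ be the set of $f\in\mathcal F_\omega$ that equal $R$ at every point of $W_j$. By (8), any $f\notin E_j$ is less than $R$ at every point of $W_{j+1}$. Hence $E_0\supseteq E_1\supseteq\cdots\supseteq E_{n+1}$. Since $R>0$, we have $|E_0|\le n$, so $E_j=E_{j+1}$ for some $j$.

Put $W^*=W_{j+1}$. For each coordinate $k$, one of two cases holds:

- $y_k=\sigma_kR\omega_k$ for all $y\in W^*$, with a fixed sign $\sigma_k=\pm1$;
- $|y_k|<R\omega_k$ for all $y\in W^*$, in which case we set $\sigma_k=0$.

Let $e$ be the vector with entries $\sigma_k\omega_k$. We claim that $\varepsilon e\in C$ for small $\varepsilon>0$. Consider one of the finitely many inequalities $f+\tilde f\le b$ describing some $C_i$. Since $0\in C_i$, we have $b\ge0$, and only the case $b=0$ needs attention. The values $f(e),\tilde f(e)$ belong to $\{-1,0,1\}$. If their sum were positive, we could assume $f(e)=1$ and $\tilde f(e)\ge0$. A point $y\in W^*\cap C_i$ would then satisfy $f(y)=R$ and $\tilde f(y)>-R$, which violates the inequality. This proves the claim.

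By (7) and the two cases above, $R(\varepsilon e)<R$ for small $\varepsilon>0$. This contradicts minimality, so $R=0$. ∎

### C. Amplifying a Small Mismatch

Consider a test flock. Name its unconstrained agents $X,H,Z,U,L$, where $X$ uses the skew profile. A *configuration* is a point of $\mathcal X=\prod_iC_i$, the product being over all agents.

We divide time into slots $[2\nu,2\nu+2]$. Within a slot, agents sense others only at the times $2\nu+1-s$ and $2\nu+1$, so all motion ends within the slot. Each slot carries out one of two *moves*.

1. One agent $i$ senses one other agent $j$, which is at rest. This replaces $\theta_i$ by $P_{C_i}[(\theta_i+\theta_j)/2]$.

2. Agent $X$ senses $H$ at time $2\nu+1-s$, and $H$ senses $X$ at time $2\nu+1$. Let their initial headings be $x$ and $h$. Then $H$ senses the point $x+\frac12\Lambda(h-x)$ and moves to
$$x+\Gamma(h-x),\qquad\Gamma=\tfrac12I+\tfrac14\Lambda, \tag{9}$$
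while $X$ moves to $(x+h)/2$.

A *program* is a finite sequence of moves. It defines a continuous map from $\mathcal X$ to itself. Call a map *realizable* if it is a limit of program maps, uniformly on bounded sets. Realizable maps are continuous and are closed under such limits. They are also closed under composition, by concatenating the approximating programs.

The map $y\mapsto P_{C_i}[(y+\theta_j)/2]$ is a contraction with factor $1/2$ and fixed point $P_{C_i}[\theta_j]$. Repeating the first move therefore realizes the map that replaces $\theta_i$ by $P_{C_i}[\theta_j]$. We denote this map by $i\leftarrow j$ and always approximate it with at least one move.

**Lemma 3:** For each $k\in[n]$, let $i_k,j_k$ be agents other than $X,H,Z$, and let $\tau_k\in[0,1]$. The map that moves $X,H,Z$ to the point with coordinates

$$(1-\tau_k)[\theta_{i_k}]_k+\tau_k[\theta_{j_k}]_k,\qquad k\in[n],$$

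and leaves all other headings unchanged is realizable.

**Proof:** Number the coordinates so that the diagonal entries of $\Gamma$ satisfy $\frac34\ge\gamma_1>\cdots>\gamma_n\ge\frac12$. Fix an agent $j\notin\{X,H,Z\}$, and let $y=\theta_j$ and $z=\theta_Z$.

First perform $H\leftarrow j$. Then, $N$ times in succession, perform $X\leftarrow Z$ followed by the second move. By (9), $H$ is now at $z+\Gamma^N(y-z)$. Let $Z$ sense $H$ once, and finish with $X\leftarrow Z$ and $H\leftarrow Z$. All three agents are now at $z+\frac12\Gamma^N(y-z)$.

Repeating the whole procedure $M$ times moves coordinate $l$ of $Z$ a fraction

$$1-\big(1-\tfrac12\gamma_l^N\big)^M$$

of the way to $y_l$. Fix $k$ and $a>0$, take $M=\lceil2a\gamma_k^{-N}\rceil$, and let $N\to\infty$. The fraction tends to $1$ for $l<k$, to $1-e^{-a}$ for $l=k$, and to $0$ for $l>k$.

Taking further limits in $a$ if necessary, we obtain a realizable map $O(j,k,\tau)$ for every $\tau\in[0,1]$. It moves coordinate $k$ of $Z$ a fraction $\tau$ of the way to $[\theta_j]_k$, leaves the later coordinates of $Z$ unchanged, and places $X$ and $H$ at the new heading of $Z$. Now apply $O(i_k,k,1)$ and then $O(j_k,k,\tau_k)$, for $k=n,n-1,\dots,1$. ∎

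Lemma 3 leads to a geometric criterion for failure.

**Proposition 2:** Let $C_1,\dots,C_p$ be nonempty closed convex sets, and let $Q=\prod_k[\alpha_k,\beta_k]$ with $\alpha_k\le\beta_k$. Suppose that for each $k$ there are points $x^{k+},x^{k-}\in Q$ and indices $i(k+),i(k-)\in[p]$ such that

$$\big[P_{C_{i(k+)}}[x^{k+}]\big]_k>\beta_k,\qquad\big[P_{C_{i(k-)}}[x^{k-}]\big]_k<\alpha_k. \tag{10}$$

Then, for every skew profile, the test flock has a bounded trajectory that satisfies Assumption 1 and does not reach a consensus.

**Proof:** Call a configuration *wide* if $[\theta_L]_k<\alpha_k$ and $[\theta_U]_k>\beta_k$ for all $k$. Starting from a wide configuration, perform the following *round*.

1. Let $Z$ sense each other agent once.
2. For each $k$ in turn, do the following. Use Lemma 3, with sources $L$ and $U$, to move $Z$ to $x^{k+}$. Perform $i(k+)\leftarrow Z$. Use Lemma 3 to move $Z$ to the point that agrees with $\theta_{i(k+)}$ in coordinate $k$ and with $\theta_U$ elsewhere. Perform $U\leftarrow Z$. Then repeat these operations with $x^{k-}$ and $i(k-)$, updating $L$ in place of $U$.
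3. Perform $Z\leftarrow U$, and then $i\leftarrow Z$ for every $i\notin\{Z,U,L\}$.

By (10), the configuration is wide after each operation, so the coefficients needed in step 2 exist. They depend on the starting configuration, but once they are fixed the round is a realizable map. It sends the starting configuration to a wide configuration $\theta^*$ that does not depend on the start. Indeed, the coordinates of $U$ and $L$ become the left sides of (10), and step 3 determines the other headings.

Let $\mathcal O$ be a closed ball in $\mathcal X$ about $\theta^*$, of positive radius and consisting of wide configurations. For each $\theta\in\mathcal O$, some program approximating its round sends $\theta$ into the corresponding open ball. By continuity, the same program does so on a neighborhood of $\theta$. By compactness, there are finitely many programs such that each point of $\mathcal O$ is sent into $\mathcal O$ by one of them.

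Start in $\mathcal O$ and keep applying a suitable program from this finite list. Each of these programs contains arcs in both directions between $Z$ and every other agent. Their lengths are bounded, so Assumption 1 holds. The trajectory is bounded because $\mathcal O$ is compact and the list is finite. At the end of every program, $[\theta_U-\theta_L]_1$ is at least its minimum over $\mathcal O$, which is positive. ∎

**Remark 2:** The box $Q$ may be a single point. For example, the discs of radius $2.2$ centered at $(2,-1)$ and $(-1,2)$ have overlapping interiors and satisfy (10) with $Q=\{0\}$.

### D. The Converses

The *coupling graph* of a collection of subspaces has vertex set $[n]$. It joins $j$ and $k$ if the orthogonal projector onto some member has a nonzero $(j,k)$ entry. The next lemma uses the absolute-value criterion of [10]. The last step of its proof is a finite-dimensional instance of the classical structure of contractive projections; see [14].

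**Lemma 4:** Let $V_1,\dots,V_p$ be subspaces with orthogonal projectors $P_1,\dots,P_p$. Suppose that there is no $\omega$ for which all of them are $\omega$-flats. Then there are a connected component $S$ of their coupling graph, a number $\lambda>1$, and a vector $r$, positive on $S$ and zero elsewhere, such that

$$\max_{i\in[p]}\big[\,|P_i|\,r\,\big]_k=\lambda r_k,\qquad k\in S. \tag{11}$$

**Proof:** Fix a component $S$. On the simplex of stochastic vectors supported in $S$, define

$$[\Phi(r)]_k=\max\Big\{r_k,\ \max_i\big[\,|P_i|\,r\,\big]_k\Big\}.$$

Brouwer's theorem, applied to $\Phi(r)$ divided by the sum of its entries, gives $r$ with $\Phi(r)=\lambda r$ and $\lambda\ge1$. If $r_j>0$ and $k$ is adjacent to $j$, then $[\Phi(r)]_k>0$. Hence $r$ is positive on $S$. If $\lambda>1$, then (11) follows.

Otherwise $\lambda=1$ for every component. The sum of the resulting vectors is a positive vector $\omega$ with $|P_i|\omega\le\omega$ for all $i$. Fix $i$, write $P=P_i$, and let $x\in V_i$. Since $P$ is symmetric and $x'Px=\|x\|^2$,

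$$\sum_{j,k}|P_{jk}|\,\omega_j\omega_k\Big(\frac{x_j}{\omega_j}-\operatorname{sgn}(P_{jk})\frac{x_k}{\omega_k}\Big)^2=2\sum_j\frac{[\,|P|\omega\,]_j}{\omega_j}x_j^2-2x'Px\le0 .$$

Thus $x_j/\omega_j=\operatorname{sgn}(P_{jk})\,x_k/\omega_k$ whenever $P_{jk}\ne0$. The range of each irreducible diagonal block of $P$ is therefore either zero or spanned by one vector with entries $\pm\omega_k$. So every $V_i$ is an $\omega$-flat, contrary to the hypothesis. ∎

**Proof of Theorem 3:** Take $S,r,\lambda$ from Lemma 4. For $k\in S$, let $i(k+)=i(k-)$ attain the maximum in (11), and let $a_{kj}$ be the $(k,j)$ entry of the corresponding projector. These entries vanish for $j\notin S$.

Use the round from the proof of Proposition 2, with step 2 performed only for $k\in S$ and with the following fixed coefficients. Coordinate $j$ of $x^{k+}$ is taken from $U$ if $a_{kj}\ge0$ and from $L$ otherwise. For $x^{k-}$, make the opposite choices. Put $u=\theta_U$ and $\bar u=-\theta_L$. The successive updates are

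$$u_k\leftarrow\sum_{j:\,a_{kj}\ge0}|a_{kj}|u_j+\sum_{j:\,a_{kj}<0}|a_{kj}|\bar u_j,$$

$$\bar u_k\leftarrow\sum_{j:\,a_{kj}\ge0}|a_{kj}|\bar u_j+\sum_{j:\,a_{kj}<0}|a_{kj}|u_j .$$

The round is thus a linear map on the vector space $\mathcal X$, and it multiplies the vector $(u_k,\bar u_k)_{k\in S}$ by a nonnegative matrix $M$.

Start from $u=\bar u=r$. By (11), every entry stays at least as large as its initial value, and each updated entry is at least $\lambda$ times its initial value. Hence $M$ has spectral radius at least $\lambda$, and so does the round.

The approximating programs are linear and converge to the round in operator norm. The spectral radius is continuous, so one of them has spectral radius greater than one. Repeat this program periodically. It contains arcs in both directions between $Z$ and every other agent, so Assumption 1 holds. Its iterates grow exponentially outside a proper subspace. ∎

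The last proof uses two classical facts about a nonempty closed convex set $K$. Let $V$ be the direction space of its affine hull. Call a relative boundary point $z$ *regular* if $K$ has exactly one outer unit normal $a\in V$ at $z$.

- $K$ is the intersection of its affine hull with the half-spaces $a'(x-z)\le0$ at its regular points [15, Theorem 18.8].
- If $z\in K$ and $\mathcal T$ is the tangent cone of $K$ at $z$, then $P_K[z+\varepsilon x]=z+\varepsilon P_{\mathcal T}[x]+o(\varepsilon)$ as $\varepsilon\downarrow0$, for each $x$ [16].

The tangent cone is $V$ at a relative interior point and $\{x\in V:a'x\le0\}$ at a regular point.

**Proof of Theorem 4:** Let $\mathcal V$ be the collection that contains, for each $K_j$, its direction space $V$ and the subspaces $V\cap a^\perp$ at all of its regular points.

We first show that the members of $\mathcal V$ are not all $\omega$-flats for any one $\omega$. Suppose that they were. Then each affine hull would be an $\omega$-octagon. Among the equations describing $V\cap a^\perp$, some $f+\tilde f=0$ does not hold on all of $V$. On $V$, the form $f+\tilde f$ is then a nonzero multiple of $x\mapsto a'x$. Within the affine hull, each half-space at a regular point is therefore given by an inequality of the type in Definition 1. By the first fact, every $K_j$ would be an $\omega$-octagon, a contradiction.

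Choose a finite subcollection of $\mathcal V$ that has the same coupling graph and also admits no common $\omega$. If $\mathcal V$ is infinite, the second requirement is met by including more than $2^{4n^2}$ members. Lemma 4 gives $S,r,\lambda$.

All projectors of $\mathcal V$ are block diagonal with respect to $S$ and its complement. So is $aa'=P_V-P_{V\cap a^\perp}$, and hence each normal $a$ at a regular point is supported in $S$ or in its complement. By the first fact, each $K_j$ is the product of a set in the coordinates $S$ and a set in the remaining coordinates.

Fix $k\in S$. Let $P$ be a projector that attains the maximum in (11), and define $x$ by $x_l=\operatorname{sgn}(P_{kl})r_l$. Then $[Px]_k=\lambda r_k$. Let $K$ be a set among the $K_j$ from which $P$ arises, and choose a set $C_k$ as follows.

- If $P=P_V$, take $C_k=K-z$ for a relative interior point $z$.
- If $P=P_{V\cap a^\perp}$ arises at the regular point $z$, take $C_k=K-z$ when $a'x\ge0$, and $C_k=z-K$ when $a'x<0$.

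In each case $0\in C_k$, and the projection of $x$ onto the tangent cone of $C_k$ at $0$ equals $Px$. By the second fact, for all small $\varepsilon>0$,

$$\big[P_{C_k}[\varepsilon x]\big]_k=\varepsilon\lambda r_k+o(\varepsilon)>\varepsilon r_k .$$

By symmetry, $\big[P_{-C_k}[-\varepsilon x]\big]_k<-\varepsilon r_k$. Fix one $\varepsilon$ that works for all $k\in S$.

Take the test flock of the $2|S|$ sets $\pm C_k$, with all coordinates outside $S$ initially zero. The sets are products and contain the origin, so these coordinates remain zero. The coordinates in $S$ evolve as a test flock of their own, whose profile is still skew. Its sets satisfy (10) with $Q=\prod_{k\in S}[-\varepsilon r_k,\varepsilon r_k]$. Proposition 2 completes the proof. ∎

## VI. CONCLUDING REMARKS

The scalar flocking theorem of [8] extends to vector headings if the legs are straight, or if the constraints are octagons with a common scaling. Among fixed profiles, only straight ones work for all convex constraints. Among classes of constraints that contain $\mathbb R^n$ and are closed under translation and point reflection, only octagonal ones tolerate all monotone legs, and a single agent with an arbitrarily small mismatch defeats every other such class.

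Our negative results use time-varying neighbor relations and at least one unconstrained agent. We have not determined which constraints are tolerated on a fixed graph, nor have we classified the classes that lack reflection symmetry.
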